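\documentclass{article}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\setlist{topsep=2pt,itemsep=1pt}
\usepackage[ruled,norelsize,algo2e]{algorithm2e}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\negl}{\mathrm{negl}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf Distributed Zeroth-Order Composite Finite-Sum Optimization with Near-Linear Oracle Cost per Component and Sublinear Communication at Every Condition Number}
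\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents is to minimize a strongly convex composite finite sum, using only values of the local components and the proximal map of a shared regularizer.
For this problem, Zhang and Tang proved a bound of $\tO(d(m+\kappa)\log(1/\epsilon))$ function values per agent, with at least as many communication rounds.
Here $d$ is the dimension, $m$ the local sample size, and $\kappa$ the condition number.
We give one method that removes the polynomial dependence on $\kappa$ from both costs.
Each component is evaluated $\tO(d\log(1/\epsilon))$ times, apart from at most $\tO(d^3\log(1/\epsilon))$ further evaluations in the whole network.
At the same time, the method uses only $\tO(Dd^{2/3}\log(1/\epsilon))$ rounds on a graph of diameter $D$.
When the network holds at least $d^2$ components, the total oracle cost is therefore optimal up to logarithms for every $\kappa$.
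For ill-conditioned problems, the round count is below both the $D\sqrt\kappa$ of accelerated methods and the $Dd$ of cutting-plane methods.
The main tool is a convex truncation of each component, whose sampling weight can be determined from polylogarithmically many function values.
The method uses batches and aggregates along a spanning tree.
\end{abstract}

\section{Introduction}

Let $n$ agents be placed at the nodes of a graph, with the common task of solving
\begin{equation}\label{eq:problem}
 \min_{x\in\mathbb R^d}\ f(x)+\psi(x),\qquad
 f(x)\coloneqq\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(x).
\end{equation}
The smooth convex components $f_{i,j}$ are black boxes that only agent $i$ can evaluate. The convex term $\psi$ may be nonsmooth, and every agent has its proximal map.
Two resources are of interest: function values and rounds of communication between neighbors.

Zhang and Tang~\cite{ZT} combined incremental variance reduction with proximal gradient tracking for~\eqref{eq:problem}.
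Let $m_i=m$, let $\kappa$ be the condition number, and let $1-\rho^2$ be the spectral gap of the mixing matrix.
Their strongest result, \cite[Theorem~2 and Corollary~2]{ZT}, gives expected squared error $\epsilon$ with
\begin{equation}\label{eq:source}
 \tO\Big(d(m+\kappa)\log\frac1\epsilon\Big)\ \text{values per agent},\qquad
 \tO\bigg(\bigg[d(m+\kappa)+\sqrt{\frac{d(m+\kappa)}{1-\rho^2}}\bigg]\log\frac1\epsilon\bigg)\ \text{rounds}.
\end{equation}
They name a better dependence on $\kappa$ as a direction for future work.

There are two standard ways to obtain one. Momentum replaces $\kappa$ by a square root, but both costs remain polynomial in $\kappa$.
Cutting planes make the dependence logarithmic, but they need about $d$ traversals of the network and $d^2$ values of \emph{every} component.
We show that a polylogarithmic dependence on $\kappa$ is compatible with $d^{2/3}$ traversals and about $d$ values per component, simultaneously.

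\paragraph{Challenges of the setting.}
When $\kappa$ is large, the components behave like nonsmooth functions with steep walls. This causes three difficulties.
\begin{itemize}
\item Gaussian smoothing lets one round of queries describe a whole neighborhood. With isotropic noise, however, the neighborhood shrinks polynomially in $\kappa$. The covariance must be learned during the run.
\item A sum of many components can be dominated by walls that a Gaussian sample rarely hits, with a different wall for each component. A few evaluations do not reveal which components matter, and uniform sampling has variance of order $\kappa$.
\item The budget allows only polylogarithmically many gradients per component for each halving of the error. Sampling weights must therefore be refreshed without recomputing gradients.
\end{itemize}

\subsection{Main Contributions}

We propose Distributed Zeroth-Order Acceleration with Truncated Smoothing (Distributed ZATS). Write $M=\sum_im_i$.
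\begin{enumerate}
\item We replace each component by a penalized maximum of Lipschitz minorants, averaged over a short tuple of Gaussian points.
This surrogate is convex, and its near-minimizers yield near-minimizers of the original sum.
One tuple determines its local Lipschitz bound up to a constant factor.
Importance sampling then gives two-point estimators whose variance has no polynomial dependence on $M$ or $\kappa$.
\item We use these estimators in an accelerated scheme whose metric is learned from estimated curvature.
Per constant-factor reduction of the error, the scheme takes $\tO(Dd^{2/3})$ rounds, $\tO(d)$ values of each component, and $\tO(d\min\{\kappa+d^{2/3},d^2\})$ further values in the whole network.
Up to logarithms, neither cost exceeds its counterpart in~\eqref{eq:source} once $m+\kappa\ge d^{2/3}$. We also show that order $d$ values per component are necessary.
\end{enumerate}

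\subsection{Related Works}

\paragraph{Zeroth-order variance reduction.}
For $M$ components on one machine, ZPDVR~\cite{Di} and ZIVR~\cite{ZIVR} use $\tO(d(M+\kappa)\log(1/\epsilon))$ values.
The recent ZO-AIVR method~\cite{AIVR} lowers this to $\tO(d(M+\sqrt{M\kappa})\log(1/\epsilon))$. The closest distributed result is~\eqref{eq:source}.
Our anchor gradients serve as control variates, as in SVRG~\cite{SVRG}.

\paragraph{Accelerated distributed optimization.}
Scaman et al.~\cite{Scaman} showed that order $D\sqrt\kappa\log(1/\epsilon)$ rounds are necessary for first-order procedures in unbounded dimension, and attained this bound on a spanning tree.
Accelerated variance reduction~\cite{Katyusha} was extended to networks in~\cite{Hendrikx,LCL}, and to composite network problems in~\cite{DCatalyst}.
Our bound depends on $d$, so it is consistent with that lower bound.

\paragraph{Parallel convex optimization.}
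Nemirovski~\cite{Nemirovski} asked how far batches of queries can reduce the number of adaptive rounds.
Randomized smoothing was used for this purpose in~\cite{DBW,BJLLS,ReSQue,JST}.
For our class, the depth bounds in~\cite{BJLLS,ReSQue,JST} are at best of order $(d\kappa)^{1/3}$, which is never below $\min\{\sqrt\kappa,d\}$.
We take three ideas from this literature: acceleration with a ball oracle~\cite{Ball}, reweighting Gaussian samples to cover a ball~\cite{BJLLS,ReSQue}, and damping the momentum when a step is too long~\cite{Damping}.

\paragraph{Adaptive covariances and reweighted constraints.}
Adding estimated Hessians to the precision matrix of a Gaussian, and bounding the smoothing error by a log-determinant, comes from bandit convex optimization~\cite{LG,Fokkema}.
The perspective formula behind our truncation is related to the convex extension in~\cite{Fokkema}.
Sampling components by weights that grow with their violation goes back to Clarkson~\cite{Clarkson}, and refreshing such weights once per ball appears in~\cite{Inside}.
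Table~\ref{tab:comparison} compares the costs.

\begin{table}[t]
\centering
\caption{Costs per factor $\log(1/\epsilon)$, with other logarithms suppressed.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Values in the whole network & Rounds & Batch\\
\midrule
Distributed ZIVR--Cheb~\cite{ZT} & $d(M+n\kappa)$ & $d(m+\kappa)+\sqrt{\frac{d(m+\kappa)}{1-\rho^2}}$ & $\mathcal O(1)$\\
Accelerated VR$^\dagger$~\cite{Katyusha,LCL} & $d(M+\sqrt{M\kappa})$ & $D\sqrt\kappa$ & large\\
Cutting planes$^\dagger$~\cite{Vaidya} & $d^2M$ & $Dd$ & large\\
\textbf{Distributed ZATS} & $d(M+\min\{\kappa+d^{2/3},d^2\})$ & $Dd^{2/3}$ & large\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.95\textwidth}\footnotesize
$^\dagger$First-order benchmarks, granted a spanning tree and charged $d+1$ values per component gradient.
For $M\ge d^2$ and $\kappa\ge d^{4/3}$, the last row is the smallest in both cost columns.
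\end{minipage}
\end{table}

\subsection{Notations}
The symbol $\tO$ hides powers of $\log(2\kappa dM)$ and nothing that depends on $\epsilon$.
We write $\|\cdot\|$ for the Euclidean and operator norms.
For a positive definite matrix $P$, called a metric, we always set $A=P^{-1/2}$, $\|u\|_P=\|A^{-1}u\|$, and $\|g\|_*=\|Ag\|$.
The positive part of a number or symmetric matrix is $(\cdot)_+$.
The letters $z,z_q,z_q'$ denote independent standard Gaussian vectors in $\mathbb R^d$.

\section{Problem Formulation}

\begin{assumption}[Network]\label{as:network}
The graph is fixed, undirected, and connected, with diameter $D$. In one round, each agent may send a message to each neighbor.
\end{assumption}

\begin{assumption}[Objective]\label{as:objective}
Every $f_{i,j}:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\psi$ is proper, closed, and convex. The constants $L$ and $\mu$ are known, and $\kappa=L/\mu$.
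\end{assumption}

These assumptions follow from those of~\cite{ZT}, where every local average must be strongly convex. Let $x^*$ be the solution of~\eqref{eq:problem}.
As in~\cite{ZT}, we count exact component values and rounds. Message lengths, arithmetic, and proximal steps are not counted.

The agents first build a breadth-first spanning tree rooted at agent~$1$, in $\mathcal O(D)$ rounds.
An \emph{exchange} consists of a broadcast from the root, local evaluations, and the return of the results to the root. It takes at most $2D$ rounds.
If $W$ is a mixing matrix as in~\cite{ZT} and $\rho=\|W-\mathbf1\mathbf1^\top/n\|<1$, then
\begin{equation}\label{eq:diameter}
 D=\mathcal O\big(\log(2n)/\sqrt{1-\rho^2}\big).
\end{equation}
Indeed, a Chebyshev polynomial in $W$ of this degree is at distance less than $1/n$ from $\mathbf1\mathbf1^\top/n$, so it has no zero entry~\cite{CFM}.

We denote by $\widehat\nabla\phi(x;\beta)$ the vector of forward differences with radius $\beta$ along the coordinate axes.
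It costs $d+1$ values, and its error is at most $L'\beta\sqrt d/2$ if $\phi$ is $L'$-smooth.

\section{Our Algorithm}

The method has three nested loops. An \emph{iteration} computes a bound on the distance to $x^*$ and runs several \emph{epochs}, each of which halves that bound.
An epoch consists of \emph{phases}, each of which halves a bound $\Gamma$ on an objective gap.
For a sufficiently large absolute constant $C_0$, set
\begin{equation}\label{eq:parameters}
\begin{gathered}
 \Lambda=\lceil C_0\log(2\kappa dM)\rceil,\quad \alpha=10^{-4},\quad J=\Lambda^3,\quad r=\Lambda^{-3},\quad R=d\Lambda^3,\quad\theta=R^{-2/3},\\
 T=\lceil\Lambda^7/\theta\rceil,\quad j_{\max}=\lceil\log_2(2000\kappa M^2)\rceil,\quad
 S=\big\lceil d\Lambda^{10}\big(1+T^2\min\{1,\kappa/R^2\}\big)\big\rceil .
\end{gathered}
\end{equation}

\subsection{Reduction to a Smooth Problem}

An epoch receives a point $x_{\rm in}$ and a radius $\varrho$. Index the components by $k=(i,j)$, and define
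\[
 \pi_k=\frac1{nm_i},\qquad
 \phi_k(u)=\frac{\pi_kf_{i,j}(x_{\rm in}+\varrho u)}{\mu\varrho^2},\qquad
 \tilde\psi(u)=\frac{\psi(x_{\rm in}+\varrho u)}{\mu\varrho^2}.
\]
Then $\sum_k\pi_k=1$, each $\phi_k$ is $\pi_k\kappa$-smooth, and $\sum_k\phi_k$ is $1$-strongly convex.
With $g^0=\sum_k\widehat\nabla\phi_k(0;\exp(-\Lambda))$, the epoch minimizes
\begin{equation}\label{eq:Phi}
 \Phi=\varphi+\sum_k\phi_k,\qquad
 \varphi(u)=\min_w\big\{\tilde\psi(w)+\langle g^0,w-u\rangle+8\kappa^2\|w-u\|^2\big\}+64\kappa^2\big(\|u\|-\tfrac32\big)_+^2 .
\end{equation}
The first term of $\varphi$ is a Moreau envelope minus a linear function. Hence $\varphi$ is convex and smooth, and the root obtains $\nabla\varphi(u)$ from one proximal step.
Algorithm~\ref{alg:outer} states one iteration.

\begin{algorithm2e}[t]
\DontPrintSemicolon
\LinesNumbered
\KwIn{Current point $x$ and radius $\beta>0$.}
Set $\bar\varrho=\kappa\big(\|x-\prox_{\psi/L}(x-\widehat\nabla f(x;\beta)/L)\|+\beta\sqrt d\big)$ and $(x_{\rm in},\varrho)=(x,\bar\varrho)$.\;
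\For{$\lceil\log_2(8\kappa)\rceil$ epochs}{
 Form $\Phi$ by~\eqref{eq:Phi}. Set $c=0$, $P=\widehat P=P_0\coloneqq R^2I/64$, and $\Gamma=16\kappa^2$.\;
 \While{$\Gamma>1/32$}{Update $(c,P,\widehat P)$ by Algorithm~\ref{alg:phase}, and halve $\Gamma$.\;}
 Replace $(x_{\rm in},\varrho)$ by $(x_{\rm in}+\varrho c,\varrho/2)$.\;
}
Broadcast the projection of $x_{\rm in}$ onto the ball of radius $\bar\varrho$ around $x$.\;
\caption{One iteration of Distributed ZATS}\label{alg:outer}
\end{algorithm2e}

\subsection{Truncated Smoothing}

Fix a phase with input center $c$, metric $P$, and gap bound $\Gamma$. From here on, $j$ indexes truncation levels.

\paragraph{Calibration.}
For each $k$, the owner of $\phi_k$ computes the anchor $g_k^c=\widehat\nabla\phi_k(c;\exp(-\Lambda))$. Define the even convex function
\[
 \delta_k(w)=\phi_k(c+w)+\phi_k(c-w)-2\phi_k(c).
\]
The owner draws $\Lambda$ independent values of $\delta_k(\alpha Az)$ and lets $s_k$ be the $\lceil3\Lambda/4\rceil$-th smallest.
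For $0\le j\le j_{\max}$, the levels and their penalties are
\begin{equation}\label{eq:levels}
 \ell_{k,j}=2^j(s_k+\pi_k\Gamma),\qquad
 \omega_{k,j}=\frac1\Lambda\sum_{j'=0}^{j-1}(j'+1)\ell_{k,j'} .
\end{equation}
They stay fixed during the phase, although the metric grows.

\paragraph{Truncation.}
An affine function $\mathcal A\le\phi_k$ is \emph{$\ell$-admissible} if $\mathcal A(c)\ge\phi_k(c)-\ell$. Let $\phi_k^\ell$ be the supremum of all such functions.
We verify in Appendix~\ref{app:truncation} that
\begin{equation}\label{eq:radial}
 \phi_k^\ell(u)=\phi_k(c)+\min_{\lambda\ge1}\Big\{\lambda\Big[\phi_k\Big(c+\frac{u-c}\lambda\Big)-\phi_k(c)\Big]+(\lambda-1)\ell\Big\}.
\end{equation}
The owner evaluates~\eqref{eq:radial} by golden-section search on $[1,1+40\sqrt\kappa]$, down to an interval of length $\exp(-\Lambda)$. This takes $\mathcal O(\Lambda)$ values and no communication.

\paragraph{The surrogate.}
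For a tuple of $J$ points and a noise scale $\sigma$, set
\begin{align}
 \Psi_k(u_1,\dots,u_J)&=\max_{0\le j\le j_{\max}}\Big\{\frac1J\sum_{q=1}^J\phi_k^{\ell_{k,j}}(u_q)-\omega_{k,j}\Big\},\label{eq:Psi}\\
 F_P(x,\sigma)&=\varphi(x)+\sum_k\E\,\Psi_k(x+\sigma Az_1,\dots,x+\sigma Az_J).\label{eq:F}
\end{align}
The function $F_P$ is jointly convex. By Jensen's inequality, $F_{P'}\le F_P$ whenever $P'\succeq P$.
Because the maximum is inside the expectation, one tuple gives an unbiased sample.
Because the average over $q$ is inside the maximum, the maximizing level is nearly deterministic.

\subsection{Construction of the Zeroth-Order Estimators}

\paragraph{Probe.}
In a probe at $(y,\sigma)$, every $\Psi_k$ is evaluated at one random tuple $(y+\sigma Az_q)_q$. Let $\hat\ell_k$ be a maximizing level $\ell_{k,j}$, and put
\[
 G_k=\frac{32}\alpha\min\Big\{\hat\ell_k,\frac{\sqrt{\pi_k\kappa\hat\ell_k}}R\Big\},\qquad
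 G=\sum_kG_k,\qquad Q=\frac1\Gamma\sum_k\hat\ell_k\ge1 .
\]

\paragraph{Batch.}
A batch at $(y',\sigma)$ consists of $S$ independent samples. Each sample draws $k$ with probability $G_k/G$, and two tuples $u_q=y'+\sigma Az_q$ and $u_q'=y'+\sigma Az_q'$.
Let $\Delta$ be the projection onto $[-G,G]$ of
\begin{equation}\label{eq:Delta}
 \frac{G}{\sigma G_k}\Big[\Psi_k\big((u_q)_q\big)-\Psi_k\big((u'_q)_q\big)-\frac1J\sum_q\langle g_k^c,u_q-u_q'\rangle\Big].
\end{equation}
Write $\zeta=J^{-1/2}\sum_qz_q$. For $\|u-y'\|_P\le r$, let $b=\sqrt JA^{-1}(u-y')/\sigma$. With $\avg$ denoting the batch average, the estimators are
\begin{align*}
 \mathsf g(u)&=\nabla\varphi(u)+\sum_kg_k^c+A^{-1}\avg\Big[\sqrt J\,\Delta\min\big\{3,\exp(\langle b,\zeta\rangle-\|b\|^2/2)\big\}(\zeta-b)\Big],\\
 \mathsf H&=\avg\Big[\Delta\sum_q(z_qz_q^\top-I)\Big].
\end{align*}
A probe or a batch takes one exchange. Afterwards the root can evaluate $\mathsf g$ anywhere in the ball without communicating.

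\subsection{Acceleration in a Growing Metric}

Algorithm~\ref{alg:phase} couples the current state with a dual-averaging point $v$~\cite{Nesterov}, minimizes over a small ball, and takes a damped step.
Curvature estimates are accumulated in $\widehat P$. Since these estimates need not be positive semidefinite, the metric $P$ is kept as a nondecreasing majorant of $\widehat P$.
A point satisfying~\eqref{eq:ball} always exists: by Brouwer's theorem, some $\bar y$ minimizes $\langle\mathsf g(\bar y),\cdot\rangle$ over the ball.

\begin{algorithm2e}[t]
\DontPrintSemicolon
\LinesNumbered
\KwIn{$(c,P,\widehat P,\Gamma)$. Put $\eta=d\Lambda/\Gamma$ and $\nu=\Gamma/(T\Lambda)$.}
Calibrate all components. Set $(x,\sigma)=(c,1/\Lambda)$ and $\bar g=0$.\;
\While{the weights $a$ of this phase sum to less than $40$, and fewer than $T$ steps were made}{
 $v=\argmin\big\{\langle\bar g,u\rangle+\frac\Gamma{2R^2}\|u-c\|_P^2:\|u-c\|_P\le R\big\}$.\;
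 Set $(y,\bar\sigma)=(1-\theta)(x,\sigma)+\theta(v,1)$, and probe at $(y,\bar\sigma)$.\;
 From a batch at $(y,\bar\sigma)$, find $\bar y$ such that $\tilde g=\mathsf g(\bar y)$ satisfies
 \begin{equation}\label{eq:ball}
  \|\bar y-y\|_P\le r,\qquad\langle\tilde g,\bar y-y\rangle\le-r\|\tilde g\|_*+4rQ\nu .
 \end{equation}
 From a second batch, at $(\bar y,\bar\sigma)$, take $\tilde H=\mathsf H$ and set
 \begin{equation}\label{eq:weight}
  a=\min\Big\{\frac\theta Q,\ \frac{r\theta^2\Gamma}{2\|\tilde g\|_*},\ \frac1{\eta\|\tilde H\|}\Big\}.
 \end{equation}
 From a third batch, at $(\bar y,\bar\sigma)$, take $\hat g=\mathsf g(\bar y)$ and $\hat H=\mathsf H$.\;
 $(x,\sigma)\leftarrow(1-a/\theta)(x,\sigma)+(a/\theta)(\bar y,\bar\sigma)$ and $\bar g\leftarrow\bar g+a\hat g$.\;
 $\widehat P\leftarrow\widehat P+\eta aA^{-1}\hat HA^{-1}$, and then $P\leftarrow P+A^{-1}(A\widehat PA-I)_+A^{-1}$.\;
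}
Let $(x_{\rm av},\sigma_{\rm av})$ be the $a$-weighted average of the states $(x,\sigma)$ at the beginnings of the steps.\;
\Return{$\big(c+\frac89(x_{\rm av}-c),\,P,\,\widehat P\big)$.}
\caption{One phase}\label{alg:phase}
\end{algorithm2e}

\section{Convergence Result}

\begin{theorem}[Convergence rate and cost per iteration]\label{thm:main}
Let Assumptions~\ref{as:network} and~\ref{as:objective} hold. Fix $x^0\in\mathbb R^d$ and $\beta>0$, and let $x^p$ be the point held by all agents after $p$ iterations of Algorithm~\ref{alg:outer}. Then
\begin{equation}\label{eq:rate}
 \E\|x^p-x^*\|^2\le4^{-p}\|x^0-x^*\|^2+d\beta^2 .
\end{equation}
On every run, one iteration uses at most
\begin{enumerate}[label=(\roman*)]
\item $\mathcal O(Dd^{2/3}\Lambda^{11})$ communication rounds;
\item $\mathcal O(d\Lambda^2+d^{2/3}\Lambda^{16})$ values of each component outside the batches;
\item $\tO(d\min\{\kappa+d^{2/3},d^2\})$ values in the batches, summed over the whole network.
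\end{enumerate}
\end{theorem}

\begin{corollary}[Oracle and communication costs]\label{cor:costs}
Let $\epsilon>0$, $\beta^2=\epsilon/(2nd)$, and $p=\lceil\log_4(2+2n\|x^0-x^*\|^2/\epsilon)\rceil$.
After $p$ iterations, the expected sum of the agents' squared errors is at most $\epsilon$. The number of rounds is
\[
 \tO(Dd^{2/3}p)\le\tO\Big(\frac{d^{2/3}}{\sqrt{1-\rho^2}}\,p\Big).
\]
The numbers of values computed by agent $i$ and by the whole network are, respectively,
\[
 \tO\big(d\,[m_i+\min\{\kappa+d^{2/3},d^2\}]\,p\big)
 \qquad\text{and}\qquad
 \tO\big(d\,[M+\min\{\kappa+d^{2/3},d^2\}]\,p\big).
\]
\end{corollary}

The corollary follows by substitution in Theorem~\ref{thm:main} and by~\eqref{eq:diameter}. A standard Gaussian argument shows that the terms $dm_i$ and $dM$ cannot be removed.

\begin{proposition}[Oracle lower bound]\label{prop:lower}
Suppose that, for some fixed $\epsilon<\infty$, a randomized algorithm returns $\hat x$ with $\E\|\hat x-x^*\|^2\le\frac12\|x^*\|^2+\epsilon$ on every instance.
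Then, for every set $\mathcal I$ of components, its worst-case expected number of queries to $\mathcal I$ is at least $d|\mathcal I|/2$.
\end{proposition}

\begin{remark}[Comparison]
Let $m_i=m$ and $m+\kappa\ge d^{2/3}$. Up to logarithms, Corollary~\ref{cor:costs} is then at least as good as~\eqref{eq:source} in both costs.
Its round bound has no polynomial dependence on $m$ or $\kappa$, and its oracle bound stops growing polynomially at $\kappa=d^2$.
Up to logarithmic factors, including $p$, the total oracle cost is optimal for every $\kappa$ when $M\ge d^2$, and so is the cost of each agent with $m_i\ge d^2$.
For example, take $m=d^2$ and $\kappa=d^4$. Then~\eqref{eq:source} gives $d^5$ values per agent and at least $d^5$ rounds, against $d^3$ values and $Dd^{2/3}$ rounds here.
\end{remark}

\begin{remark}[What is not improved]
The method of~\cite{ZT} needs only gossip of $d$-vectors and a constant number of values per round.
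Ours needs a spanning tree, batches, longer messages, and more local computation, and its logarithmic factors are large.
For $\kappa<d^{4/3}$, accelerated methods use fewer rounds. We do not claim that the exponent $2/3$ or the additive term in (iii) is optimal.
\end{remark}

\section{Convergence Analysis}

We analyze one epoch with $\|x_{\rm in}-x^*\|\le\varrho$.
The central invariant is that the current sublevel set has diameter at most $R=\tO(d)$ in the current metric.
Given this invariant, a phase ends after $\tO(R^{2/3})$ steps. The same inequality that bounds the number of steps also limits the growth of the metric, which preserves the invariant.
The lemmas below and Proposition~\ref{prop:lower} are proved in Appendix~\ref{app:proofs}.

\subsection{Proof Setup and Auxiliary Lemmas}

The letter $C$ denotes absolute constants that do not depend on $C_0$.
A quantity is \emph{moderate} if it is at most $(2\kappa dM\Lambda)^C$. It is \emph{negligible}, written $\negl$, if it is at most $\exp(-\Lambda/C)$ times a moderate quantity.
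We choose $C_0$ last. Each negligible quantity below is then smaller than the reciprocal of any moderate quantity with which it is compared, and logarithms of moderate quantities are at most $\Lambda/4$.
Moreover, an iteration has at most $\Lambda$ epochs, an epoch has at most $\Lambda$ phases, and $j_{\max}\le\Lambda/1000$. Thus~\eqref{eq:levels} gives
\begin{equation}\label{eq:omega}
 (\ell_{k,j}-\ell_{k,0})/\Lambda\le\omega_{k,j}\le\ell_{k,j}/1000 .
\end{equation}

The state update can be rewritten as
\begin{equation}\label{eq:state}
 x\leftarrow(1-a)x+a\big(v+(\bar y-y)/\theta\big),\qquad\sigma\leftarrow(1-a)\sigma+a .
\end{equation}
Since $P\succeq P_0$, we have $\|v-c\|\le8$ and $\|\bar y-y\|/\theta\le1$.
Hence $x$, $y$, and $\bar y$ stay within distance $9$ of $c$, and $\sigma,\bar\sigma\in[1/\Lambda,1]$.

\begin{lemma}[Epoch objective]\label{lem:epoch}
The function $\Phi$ is $1$-strongly convex and $145\kappa^2$-smooth. Its minimizer $u^*$ satisfies $\|x_{\rm in}+\varrho u^*-x^*\|\le\varrho/4$.
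With $\Phi^*=\Phi(u^*)$, the set $\{\Phi\le\Phi^*+16\kappa^2\}$ contains $0$ and lies in the ball of radius $2$ around $0$.
\end{lemma}

Call a phase input $(c,P,\Gamma)$ \emph{valid} if $\Phi(c)-\Phi^*\le\Gamma$ and there are numbers $s_k^\circ$ such that
\begin{equation}\label{eq:valid}
 \sum_ks_k^\circ\le\Gamma,\qquad\Prob_z\big(\delta_k(\alpha Az)\le s_k^\circ\big)\ge0.9\quad\text{for all }k .
\end{equation}
The first input is valid with $s_k^\circ=\pi_k\kappa$, by Lemma~\ref{lem:epoch}, the bound $\delta_k(w)\le\pi_k\kappa\|w\|^2$, and Markov's inequality.
A phase with valid input is \emph{regular} if $s_k\le s_k^\circ$ and $\Prob_z(\delta_k(\alpha Az)\le s_k)\ge1/2$ for all $k$.
By Hoeffding's inequality, this fails with negligible probability.
In Lemmas~\ref{lem:slopes}--\ref{lem:estimators}, the phase is regular and $P$ is any metric occurring in it.

\begin{lemma}[Slopes and initial value]\label{lem:slopes}
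If $\ell\ge\ell_{k,0}$, the slope $g$ of every $\ell$-admissible minorant of $\phi_k$ satisfies
\[
 \|g-\nabla\phi_k(c)\|\le\sqrt{2\pi_k\kappa\ell},\qquad
 \|g-\nabla\phi_k(c)\|_*\le\frac4\alpha\min\Big\{\ell,\frac{\sqrt{\pi_k\kappa\ell}}R\Big\}.
\]
Moreover, $F_P(c,1/\Lambda)\le\Phi^*+2\Gamma$.
\end{lemma}

\begin{lemma}[Recentering]\label{lem:center}
Let $\|x-c\|\le9$. Then $F_P(x,\sigma)\ge\Phi^*-\Gamma/8$.
If in addition $\sigma\ge9/16$ and $F_P(x,\sigma)\le\Phi^*+\Gamma/8$, then $(c+\frac89(x-c),P,\Gamma/2)$ is valid.
\end{lemma}

At a point $(\bar y,\bar\sigma)$ with $\bar\sigma\in[1/\Lambda,1]$, define
\begin{equation}\label{eq:gHX}
\begin{gathered}
 g=\nabla_xF_P(\bar y,\bar\sigma),\qquad H=\sum_k\sum_q\E\big[A\nabla_q\Psi_k\,z_q^\top\big],\\
 \mathcal L(u,\sigma)=F_P(\bar y,\bar\sigma)+\langle g,u-\bar y\rangle+(\sigma-\bar\sigma)\tr H,\qquad X(u)=\Phi(u)-\mathcal L(u,0).
\end{gathered}
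\end{equation}
Here $\nabla_q\Psi_k$ is the gradient in the $q$-th argument at $(\bar y+\bar\sigma Az_q)_q$. It exists almost surely because $\Psi_k$ is Lipschitz.
Since $\partial_\sigma F_P=\tr H$, the function $\mathcal L$ is a tangent plane of $F_P$. We call $X(u)$ its \emph{slack} at $u$.

\begin{lemma}[Curvature and slack]\label{lem:curvature}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item $H$ is symmetric positive semidefinite, and $X(u)\ge\sum_k\E\,\omega_{k,j_k}\ge0$, where $j_k$ is a maximizer in~\eqref{eq:Psi} at the random tuple.
\item If $\|u\|,\|u'\|\le2$ and $\xi=u-u'$, then
\[
 \xi^\top A^{-1}HA^{-1}\xi\le\|\xi\|_P\big(\sqrt\Lambda\,[X(u)+X(u')]+\negl\big).
\]
\item If $AP'A\succeq I+\frac12ee^\top$ for a unit vector $e$, then
\[
 F_P(\bar y,\bar\sigma)-F_{P'}(\bar y,\bar\sigma)\ge\frac{e^\top He}{60\Lambda^4}-\negl .
\]
\end{enumerate}
\end{lemma}

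\begin{lemma}[Estimators]\label{lem:estimators}
Condition on the history before a step. Except with negligible probability, its probe is \emph{good}, in the following sense.
\begin{enumerate}[label=(\alph*)]
\item For every $\bar y$ with $\|\bar y-y\|_P\le r$ and every $u$, we have $X(u)\ge(Q/8-2)\Gamma/\Lambda$.
\item Given the probe, the errors $\|\tilde g-g\|_*$, $\|\hat g-g\|_*$, $\|\tilde H-H\|$, and $\|\hat H-H\|$ are at most $Q\nu$, except with negligible probability.
\item Given also the first two batches, $A(\hat g-g)$ and $\hat H-H$ have negligible means. This remains true if they are set to zero whenever their norm exceeds $Q\nu$.
\end{enumerate}
\end{lemma}

Number the steps of the epoch consecutively by $t=0,1,\dots$, across phases, and attach the subscript $t$ to the quantities of step $t$. The noiseless counterpart of the metric is
\[
 P_t^\circ=P_0+\sum_{t'<t}\eta_{t'}a_{t'}A_{t'}^{-1}H_{t'}A_{t'}^{-1}.
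\]

\begin{lemma}[Accumulated noise]\label{lem:noise}
Follow the epoch until it ends or a phase receives an invalid input. Except with negligible probability, all phases so far are regular, all probes are good, all bounds in Lemma~\ref{lem:estimators}(b) hold, and the following are true.
\begin{enumerate}[label=(\alph*)]
\item If step $t$ belongs to the phase starting at step $t_0$, and $\|u-c\|_{P_t}\le R$, then
\[
 \sum_{t'=t_0}^ta_{t'}\langle g_{t'}-\hat g_{t'},v_{t'}-u\rangle\le\Gamma/\Lambda .
\]
\item Before and after every step, $\frac45P_t^\circ\preceq P_t\preceq2P_t^\circ$ and $0\preceq P_t-\widehat P_t\preceq\frac14P_t$.
\end{enumerate}
\end{lemma}

\subsection{Contraction over One Epoch}

\begin{proposition}\label{prop:epoch}
On the event of Lemma~\ref{lem:noise}, every phase produces a valid input for the next one, and the final center satisfies $\|x_{\rm in}+\varrho c-x^*\|\le\varrho/2$.
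\end{proposition}

\begin{proof}
Let $K=\{\Phi\le\Phi^*+\Gamma\}$, with the current value of $\Gamma$. Together with validity, we prove by induction on $t$ that
\begin{equation}\label{eq:invariant}
 \|u-u'\|_{P_t}\le R\qquad\text{for all }u,u'\in K .
\end{equation}
By Lemma~\ref{lem:epoch}, $\|u-u'\|_{P_0}\le R/2$, which settles $t=0$. The set $K$ only shrinks when a new phase begins.
Suppose now that~\eqref{eq:invariant} holds up to step $t$, and that all phases so far had valid inputs.

\emph{Step 1: the smoothing error.}
Put $\epsilon_H=\eta\theta\nu=d\theta/T\le\Lambda^{-7}$. Since $aQ\le\theta$, every step satisfies
\begin{equation}\label{eq:Herror}
 \eta a\|\tilde H-H\|\le\epsilon_H,\qquad\eta a\|\hat H-H\|\le\epsilon_H .
\end{equation}
By~\eqref{eq:weight}, $\eta a\|H\|\le2$. Lemma~\ref{lem:noise}(b) then shows that each increment of $P^\circ$ is at most $4P^\circ$.
Using $P^{-1}\preceq\frac54(P^\circ)^{-1}$ and $\lambda\le3\log(1+\lambda)$ on $[0,4]$, we get
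\[
 \sum_{t'\le t}\eta_{t'}a_{t'}\tr H_{t'}\le4\log\frac{\det P_{t+1}^\circ}{\det P_0}.
\]
By smoothness and $\Gamma>1/32$, the set $K$ contains a Euclidean ball of radius $1/(50\kappa)$. Hence~\eqref{eq:invariant} makes $\|P_t\|$ moderate.
As $P^\circ_{t+1}\preceq7P_t$, the right side above is at most $d\Lambda$. Summing over the current phase only, we conclude that
\begin{equation}\label{eq:trace}
 \sum a\tr H\le\Gamma .
\end{equation}

\emph{Step 2: the accelerated inequality.}
Fix $u\in K$, and consider a step of the current phase up to step $t$. Mark updated quantities by a plus sign, and write
\[
 \mathcal E=F_P(x,\sigma),\qquad\Omega=F_P(\bar y,\bar\sigma)-F_{P^+}(\bar y,\bar\sigma)\ge0 .
\]
From $\mathcal L\le F_P$, \eqref{eq:ball}, and $\|\tilde g-g\|_*\le Q\nu$,
\[
 F_P(\bar y,\bar\sigma)=\mathcal L(y,\bar\sigma)+\langle g,\bar y-y\rangle
 \le(1-\theta)\mathcal E+\theta\mathcal L(v,1)-r\|\tilde g\|_*+5rQ\nu .
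\]
By~\eqref{eq:gHX}, $\mathcal L(v,1)=\Phi(u)-X(u)+\langle g,v-u\rangle+\tr H$.
Convexity and $F_{P^+}\le F_P$ give $\mathcal E^+\le(1-a/\theta)\mathcal E+(a/\theta)(F_P(\bar y,\bar\sigma)-\Omega)$. Therefore
\begin{equation}\label{eq:onestep}
 \mathcal E^+\le\mathcal E-a\big[\mathcal E-\Phi(u)+X(u)\big]+a\langle g,v-u\rangle+a\tr H-\frac a\theta\big(r\|\tilde g\|_*+\Omega\big)+5\nu .
\end{equation}

Consider the optimal value of the problem that defines $v$. It starts at zero. By strong convexity, adding $a\langle\hat g,\cdot\rangle$ raises it by at least $a\langle\hat g,v\rangle-a^2R^2\|\hat g\|_*^2/(2\Gamma)$.
Increasing $P$ cannot lower it. Since $c\in K$, \eqref{eq:invariant} shows that $u$ is feasible at step $t$. Thus
\begin{equation}\label{eq:ftrl}
 \sum a\langle\hat g,v-u\rangle\le\frac\Gamma2+\sum\frac{a^2R^2}{2\Gamma}\|\hat g\|_*^2
 \le\frac\Gamma2+\sum\Big(\frac{ar}{2\theta}\|\tilde g\|_*+4\nu\Big).
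\end{equation}
The last inequality uses $R^2=\theta^{-3}$, $\|\hat g\|_*^2\le2\|\tilde g\|_*^2+8Q^2\nu^2$, \eqref{eq:weight}, and $\nu\le\theta\Gamma$.

Sum~\eqref{eq:onestep} over the phase through step $t$. By Lemmas~\ref{lem:slopes} and~\ref{lem:center}, $\mathcal E$ decreases by at most $17\Gamma/8$ in total.
Inserting~\eqref{eq:trace}, \eqref{eq:ftrl}, Lemma~\ref{lem:noise}(a), and $T\nu=\Gamma/\Lambda$ yields
\begin{equation}\label{eq:master}
 \sum a\big[\mathcal E-\Phi(u)+X(u)\big]+\sum\frac a\theta\Big(\frac r2\|\tilde g\|_*+\Omega\Big)\le5\Gamma .
\end{equation}
Since $\mathcal E-\Phi(u)\ge-9\Gamma/8$ and $\sum a\le41$, it follows that
\begin{equation}\label{eq:budget}
 \sum aX(u)+\sum\frac a\theta\Big(\frac r2\|\tilde g\|_*+\Omega\Big)\le52\Gamma\qquad\text{for all }u\in K .
\end{equation}
Every term on the left is nonnegative.

\emph{Step 3: the diameter.}
Let $u,u'\in K$ and $\xi=u-u'$. Both points lie in the sublevel sets of all earlier phases, so~\eqref{eq:budget} applies to them in each phase, with that phase's $\Gamma$.
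By Lemma~\ref{lem:curvature}(b) and $\eta\Gamma=d\Lambda$, each phase adds at most $105\,d\Lambda^{3/2}R$ to $\xi^\top P^\circ\xi$. There are at most $\Lambda$ phases, so
\[
 \|\xi\|_{P_{t+1}}^2\le2\xi^\top P_{t+1}^\circ\xi\le R^2/2+210\,d\Lambda^{5/2}R\le R^2 .
\]
This proves~\eqref{eq:invariant} for $t+1$.

\emph{Step 4: the number of steps.}
Classify the steps of the phase by the term that attains the minimum in~\eqref{eq:weight}.

A step of the first kind has $aQ=\theta$. Lemma~\ref{lem:estimators}(a) and~\eqref{eq:budget} give $\sum aQ\le C\Lambda$, so there are at most $C\Lambda/\theta$ such steps.

A step of the second kind contributes $r^2\theta\Gamma/4$ to~\eqref{eq:budget}. There are at most $C\Lambda^6/\theta$ of these.

In a step of the third kind, $H\succeq0$ and~\eqref{eq:Herror} give $\lambda_{\max}(\eta a\hat H)\ge1-2\epsilon_H$. By Lemma~\ref{lem:noise}(b), the matrix
\[
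 A\widehat P^+A-I=\eta a\hat H-A(P-\widehat P)A
\]
has a unit eigenvector $e$ with eigenvalue at least $1/2$. It follows that $AP^+A\succeq I+\frac12ee^\top$ and $\eta a\,e^\top He\ge1/4$.
Lemma~\ref{lem:curvature}(c) gives $a\Omega/\theta\ge\Gamma/(C\Lambda^5d\theta)$. Hence there are at most $C\Lambda^5d\theta\le C\Lambda^5/\theta$ such steps.

The three counts sum to less than $T$. The phase therefore ends with $\sum a\ge40$.

\emph{Step 5: the output of the phase.}
Take $u=u^*$ in~\eqref{eq:master}. For the final metric $P$ of the phase, convexity and monotonicity give
\[
 F_P(x_{\rm av},\sigma_{\rm av})-\Phi^*\le5\Gamma/40=\Gamma/8 .
\]
By~\eqref{eq:state}, $\sum a(1-\sigma)\le1$, so $\sigma_{\rm av}\ge39/40$. Lemma~\ref{lem:center} shows that the next input is valid, which completes the induction.

After the last phase, $\Phi(c)-\Phi^*\le1/32$, and hence $\|c-u^*\|\le1/4$. Lemma~\ref{lem:epoch} gives the claimed distance bound.
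\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix the input $x$ of an iteration. The map $\mathcal T(x)=\prox_{\psi/L}(x-\nabla f(x)/L)$ is a $(1-1/\kappa)$-contraction with fixed point $x^*$.
Thus $\|x-x^*\|/\kappa\le\|x-\mathcal T(x)\|\le2\|x-x^*\|$. Finite differences move $\mathcal T(x)$ by at most $\beta\sqrt d/2$, so
\[
 \|x-x^*\|\le\bar\varrho\le\kappa\big(2\|x-x^*\|+\tfrac32\beta\sqrt d\big).
\]
By Lemma~\ref{lem:noise} and Proposition~\ref{prop:epoch}, all epochs succeed except with negligible probability, which is at most $1/(256\kappa^2)$.
In that case the final error is at most $\bar\varrho/(8\kappa)$, because the ball used in the projection contains $x^*$. In every case it is at most $2\bar\varrho$. The output $x^+$ therefore satisfies
\[
 \E\|x^+-x^*\|^2\le\frac{\bar\varrho^2}{32\kappa^2}\le\frac14\|x-x^*\|^2+\frac17d\beta^2 .
\]
Iterating proves~\eqref{eq:rate}.

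An iteration has at most $\Lambda^2$ phases and $\Lambda^2T=\mathcal O(d^{2/3}\Lambda^{11})$ steps. Each step takes four exchanges, and each initialization takes a constant number. This proves (i).

Calibration costs $\mathcal O(d+\Lambda)$ values per component and phase. The gradients computed at the start of an epoch or iteration cost $d+1$ values per component.
One evaluation of $\Psi_k$ costs $\mathcal O(Jj_{\max}\Lambda)=\mathcal O(\Lambda^5)$ values, and a probe makes one such evaluation per component. This proves (ii).

Finally, the batches use $\mathcal O(\Lambda^7TS)$ values. Since $T^3=\mathcal O(\Lambda^{21}R^2)$,
\[
 TS=\tO\big(d\,[T+T^3\min\{1,\kappa/R^2\}]\big)=\tO\big(d\,[d^{2/3}+\min\{d^2,\kappa\}]\big),
\]
which proves (iii).
\end{proof}

\section{Conclusion}

For distributed zeroth-order composite finite sums, ill-conditioning need not cost more than logarithmic factors in either resource, apart from an additive $\tO(d^3)$ function values per halving of the error.
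Truncated smoothing keeps the remaining oracle cost near $d$ values per component, while a learned metric keeps the number of network traversals near $d^{2/3}$.
The result is a complexity bound, and we have not tested the method numerically.
It would be useful to reduce the additive term and the exponent $2/3$ while keeping the cost per component, and to replace the spanning tree by plain gossip.

\appendix
\section{Technical Proofs}\label{app:proofs}

We use the inequalities of Hoeffding, Bernstein, Azuma, and Golden--Thompson in their usual forms. We also use two Gaussian facts; see, e.g., \cite{Vershynin}.
A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\lambda$ with probability at most $2\exp(-\lambda^2/C)$.
The $\lambda$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-\exp(-\lambda^2/2)$.

\subsection{The Epoch Objective and the Truncation}\label{app:truncation}

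\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $\phi=\sum_k\phi_k$, and let $\Phi_0$ be $\Phi$ without the last term of $\varphi$. Then $\Phi_0$ is $1$-strongly convex and $17\kappa^2$-smooth, and the omitted term is convex and $128\kappa^2$-smooth.

Put $w^*=(x^*-x_{\rm in})/\varrho$. We have $\|w^*\|\le1$, $-\nabla\phi(w^*)\in\partial\tilde\psi(w^*)$, and $\|g^0-\nabla\phi(w^*)\|\le2\kappa$. At
\[
 u^0=w^*+\frac{g^0-\nabla\phi(w^*)}{16\kappa^2},
\]
the minimum in~\eqref{eq:Phi} is attained by $w=w^*$. Hence $\nabla\Phi_0(u^0)=\nabla\phi(u^0)-\nabla\phi(w^*)$.
Since $\|u^0-w^*\|\le1/(8\kappa)$, this gradient has norm at most $1/8$. The minimizer of $\Phi_0$ is thus within $1/4$ of $w^*$, and has norm at most $5/4$.
The omitted term vanishes there, so this point is $u^*$.

Smoothness gives $\Phi(0)-\Phi^*\le\frac{17}2\kappa^2(5/4)^2\le16\kappa^2$. For $\|u\|>2$, the omitted term alone exceeds $16\kappa^2$.
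\end{proof}

\begin{proof}[Proof of~\eqref{eq:radial}]
Drop the index $k$, and let $u_\lambda=c+(u-c)/\lambda$. For $\lambda\ge1$, every $\ell$-admissible $\mathcal A$ satisfies
\[
 \mathcal A(u)=\lambda\mathcal A(u_\lambda)-(\lambda-1)\mathcal A(c)\le\lambda\phi(u_\lambda)-(\lambda-1)(\phi(c)-\ell).
\]
The right side is the objective in~\eqref{eq:radial}. It is convex in $\lambda$, with derivative $\ell-B_\lambda$, where
\[
 0\le B_\lambda=\phi(c)-\phi(u_\lambda)-\langle\nabla\phi(u_\lambda),c-u_\lambda\rangle\le\pi\kappa\|u-c\|^2/(2\lambda^2).
\]
At a minimizer, either $\lambda=1$ and $B_1\le\ell$, or $B_\lambda=\ell$. In both cases the tangent plane at $u_\lambda$ is admissible and gives equality.
\end{proof}

In particular, the supremum defining $\phi_k^\ell$ is attained, and $\ell\mapsto\phi_k^\ell(u)$ is concave.
If $\|u-c\|\le10$ and $\ell\ge\ell_{k,0}\ge\pi_k/32$, a minimizer lies in $[1,1+40\sqrt\kappa]$, and the derivative is moderate. The search error is then negligible.
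A sampled point violates $\|u-c\|\le10$ only if $\|z_q\|>R/8$, which has negligible probability.

\begin{proof}[Proof of Lemma~\ref{lem:slopes}]
It suffices to treat the input metric, since $\|\cdot\|_*$ and $F_P$ decrease as $P$ grows.
The set $\mathcal C=\{z:\delta_k(\alpha Az)\le s_k\}$ is closed, convex, and symmetric, with Gaussian measure at least $1/2$.
It contains the ball of radius $1/2$, because a symmetric slab of half-width $1/2$ has smaller measure.

For an admissible slope $g$ and every $w$,
\[
 \langle g-\nabla\phi_k(c),w\rangle\le\ell+\phi_k(c+w)-\phi_k(c)-\langle\nabla\phi_k(c),w\rangle
 \le\ell+\min\{\delta_k(w),\pi_k\kappa\|w\|^2/2\}.
\]
For $\|w\|_P\le\alpha/2$, we have $\delta_k(w)\le s_k\le\ell$, which gives the bound $4\ell/\alpha$.
Optimizing the quadratic bound gives the Euclidean estimate, and $\|A\|\le8/R$ gives the remaining one.

The set $\alpha\Lambda\,\mathcal C$ contains the $(\alpha\Lambda-1)/2$-neighborhood of $\mathcal C$.
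So $\delta_k(Az/\Lambda)\le s_k$ except with negligible probability, and always $\delta_k(Az/\Lambda)\le\kappa\|z\|^2$. Since $\phi_k^\ell\le\phi_k$,
\[
 F_P(c,1/\Lambda)\le\Phi(c)+\frac12\sum_k\E\,\delta_k(Az/\Lambda)\le\Phi^*+\frac32\Gamma+\negl .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Let $c^+=c+\frac89(x-c)$, so that $x=\frac98c^+-\frac18c$. Define
\[
 \gamma_k=\E\,\Psi_k\big((x+\sigma Az_q)_q\big)-\tfrac98\phi_k(c^+)+\tfrac18\phi_k(c).
\]
Convexity of $\varphi$ and $\Phi(c)\le\Phi^*+\Gamma$ give
\begin{equation}\label{eq:recenter}
 F_P(x,\sigma)-\Phi^*\ge\tfrac98\big(\Phi(c^+)-\Phi^*\big)-\tfrac18\Gamma+\sum_k\gamma_k .
\end{equation}

Fix $k$. Adding an affine function to $\phi_k$ adds the same function to every $\phi_k^\ell$, and changes neither $\gamma_k$ nor second differences.
We may therefore assume that $\phi_k\ge0$ and $\phi_k(c^+)=0$. Put $B=\phi_k(c)\le32\pi_k\kappa\le\ell_{k,j_{\max}}$.
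For $\ell\ge B$, the zero function is $\ell$-admissible, so $\phi_k^\ell\ge0$.
The smallest level with $\ell_{k,j}\ge B$ has $\omega_{k,j}\le B/500$, by~\eqref{eq:omega} and $\omega_{k,0}=0$. Hence
\[
 \gamma_k=\E\Psi_k+B/8\ge B/16\ge0 .
\]
With~\eqref{eq:recenter}, this proves the first claim.

Now assume the additional hypotheses. Then~\eqref{eq:recenter} gives $\Phi(c^+)-\Phi^*\le\Gamma/4$ and $\sum_k\gamma_k\le\Gamma/4$.
Let $\ell$ be the smallest level of component $k$ with $\ell\ge1000\gamma_k$. It exists because $2^{j_{\max}}\pi_k\ge250$, and it satisfies $2B\le\ell\le\ell_{k,0}+2000\gamma_k$.
For $u=x+\sigma Az$, \eqref{eq:Psi} and~\eqref{eq:omega} give
\[
 \E\,\phi_k^\ell(u)\le\E\Psi_k+\ell/1000\le\ell/500 .
\]

Let $u'=c^++\frac89\sigma Az$, so that $u=\frac98u'-\frac18c$. We claim that $\phi_k(u')>\ell$ implies $\phi_k^\ell(u)\ge\ell/16$.
Let $\mathcal A$ be the tangent plane at $u'$, and take the largest $\lambda\in[0,1]$ with $\lambda\mathcal A(c)\ge B-\ell$. Since $\phi_k\ge0$, the function $\lambda\mathcal A$ is $\ell$-admissible. Its value at $u$ is
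\[
 \tfrac98\lambda\phi_k(u')-\tfrac18\lambda\mathcal A(c).
\]
This is at least $\ell-B/8$ if $\lambda=1$, and at least $(\ell-B)/8$ otherwise. The claim follows.

By Markov's inequality, $\Prob(\phi_k(u')>\ell)\le16/500$, and the same holds with $-z$ in place of $z$.
Thus the second difference $\delta_k^+$ at $c^+$ satisfies $\delta_k^+(\frac89\sigma Az)\le2\ell$ with probability at least $0.9$.
Since $\frac89\sigma\ge\frac12$, convexity then gives $\delta_k^+(\alpha Az)\le4\alpha\ell$.
The numbers $s_k^\circ=4\alpha\ell$ sum to at most $4\alpha(2\Gamma+500\Gamma)\le\Gamma/2$, which is~\eqref{eq:valid} for the new input.
\end{proof}

\subsection{Curvature and Slack}

\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
Let $Z=(z_q)_q$, $u_q=\bar y+\bar\sigma Az_q$, and $\Xi(Z)=\sum_k\Psi_k((u_q)_q)$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
 H=\bar\sigma^{-1}\,\E\Big[\Xi(Z)\sum_q(z_qz_q^\top-I)\Big],
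\end{equation}
so $H$ is symmetric. Fix a unit vector $e$, and let $\zeta_q=\langle z_q,e\rangle$. Let $\partial_q$ be the derivative in $\zeta_q$, and let $Z^{(q)}$ be $Z$ with the sign of $\zeta_q$ reversed. By convexity and symmetry,
\[
 Y(Z)\coloneqq\frac12\sum_q\zeta_q\big[\partial_q\Xi(Z)-(\partial_q\Xi)(Z^{(q)})\big]\ge0,\qquad\E Y=\bar\sigma\,e^\top He .
\]
Hence $H\succeq0$. By Lemma~\ref{lem:slopes}, $\E Y^2$ is moderate.

For each $k$ and $q$, choose an $\ell_{k,j_k}$-admissible $\mathcal A_{k,q}$ that attains $\phi_k^{\ell_{k,j_k}}(u_q)$.
The affine function $(w_q)_q\mapsto J^{-1}\sum_q\mathcal A_{k,q}(w_q)-\omega_{k,j_k}$ supports $\Psi_k$ at $(u_q)_q$. So $\nabla_q\Psi_k=\nabla\mathcal A_{k,q}/J$ almost surely.
With $\mathcal S_{k,q}=\phi_k-\mathcal A_{k,q}\ge0$, substitution in~\eqref{eq:gHX} gives
\begin{equation}\label{eq:slack}
 X(u)=\big[\varphi(u)-\varphi(\bar y)-\langle\nabla\varphi(\bar y),u-\bar y\rangle\big]
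 +\sum_k\E\Big[\frac1J\sum_q\mathcal S_{k,q}(u)+\omega_{k,j_k}\Big].
\end{equation}
All terms are nonnegative, which completes (a).

For (b), note that $\langle\nabla\mathcal A_{k,q},\xi\rangle=\phi_k(u)-\phi_k(u')+\mathcal S_{k,q}(u')-\mathcal S_{k,q}(u)$.
The variable $\langle z_q,A^{-1}\xi\rangle$ is centered Gaussian with standard deviation $\|\xi\|_P$. Therefore
\[
 \xi^\top A^{-1}HA^{-1}\xi=\sum_k\frac1J\sum_q\E\big[(\mathcal S_{k,q}(u')-\mathcal S_{k,q}(u))\langle z_q,A^{-1}\xi\rangle\big].
\]
On the event $|\langle z_q,A^{-1}\xi\rangle|\le\sqrt\Lambda\|\xi\|_P$, bound the sum by~\eqref{eq:slack}.
The complement contributes $\negl\cdot\|\xi\|_P$, because Lemma~\ref{lem:slopes} and smoothness make $\mathcal S_{k,q}$ moderate on the ball of radius $2$.

For (c), let $Z_\lambda$ be $Z$ with every $\zeta_q$ multiplied by $1-\lambda$. Then
\[
 \frac{d}{d\lambda}\E\,\Xi(Z_\lambda)=-\frac{\E\,Y(Z_\lambda)}{1-\lambda}.
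\]
For $0\le\lambda\le1/J$, the density of $Z_\lambda$ relative to that of $Z$ is at least $\exp(-2\lambda\sum_q\zeta_q^2)$.
This is at least $\exp(-4)\ge1/60$ on the event $\sum_q\zeta_q^2\le2J$, whose complement has negligible probability.
Since $Y\ge0$, we obtain $\E Y(Z_\lambda)\ge\E Y/60-\negl$. Integrating gives
\[
 \E\,\Xi(Z)-\E\,\Xi(Z_{1/J})\ge\frac{\bar\sigma\,e^\top He}{60J}-\negl\ge\frac{e^\top He}{60\Lambda^4}-\negl .
\]
Finally, $(P')^{-1}\preceq A(I-\frac13ee^\top)A\preceq A(I-ee^\top/J)^2A$. By Jensen's inequality, $F_{P'}(\bar y,\bar\sigma)\le\varphi(\bar y)+\E\,\Xi(Z_{1/J})$.
\end{proof}

\subsection{Sampling Estimates}

\begin{proof}[Proof of Lemma~\ref{lem:estimators}]
\emph{Stability of the level.} Fix $k$. For a tuple $u_q=y'+\bar\sigma Az_q$ and $0\le j<j_{\max}$, define
\[
 \tau_j=\frac1{J\ell_{k,j}}\sum_q\big(\phi_k^{\ell_{k,j+1}}-\phi_k^{\ell_{k,j}}\big)(u_q).
\]
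By concavity in $\ell$, $\tau_j$ is nonincreasing in $j$. Passing from $j$ to $j+1$ changes the expression maximized in~\eqref{eq:Psi} by $\ell_{k,j}(\tau_j-(j+1)/\Lambda)$.

Let $\bar\tau_j$ be the mean of $\tau_j$ for $y'=y$, and let $\bar\jmath$ be the number of $j$ with $\bar\tau_j>(j+1)/\Lambda$.
By Lemma~\ref{lem:slopes}, $\tau_j$ is $C/\sqrt J$-Lipschitz in $(z_q)_q$, and $C$-Lipschitz in $y'$ for the norm $\|\cdot\|_P$.
Fix any $y'$ with $\|y'-y\|_P\le r$. Since $J=\Lambda^3$ and $r=\Lambda^{-3}$, we have $|\tau_j-\bar\tau_j|<1/\Lambda$ for all $j$, except with negligible probability. This holds for both exact and computed values.
The change above is then positive for $j\le\bar\jmath-2$ and negative for $j\ge\bar\jmath+1$. So every maximizer is within one of $\bar\jmath$.

Assume from now on that this occurred for every $k$ in the probe. A fresh tuple around $y'$ then has its maximizing level in $[\hat\ell_k/4,4\hat\ell_k]$, except with negligible probability.
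By~\eqref{eq:omega}, $\E\,\omega_{k,j_k}\ge(\hat\ell_k/8-\ell_{k,0})/\Lambda$. Lemma~\ref{lem:curvature}(a) and $\sum_k\ell_{k,0}\le2\Gamma$ now give (a).

\emph{Bias.} Restrict the maximum in~\eqref{eq:Psi} to levels at most $4\hat\ell_k$, and subtract $J^{-1}\sum_q\langle g_k^c,u_q\rangle$.
By Lemma~\ref{lem:slopes} and the negligible error of $g_k^c$, the result is $\bar\sigma G_k/\sqrt J$-Lipschitz in $(z_q)_q$.
The restriction matters with negligible probability. Hence~\eqref{eq:Delta} leaves $[-G,G]$ with negligible probability.
Also, $\|b\|\le\sqrt Jr\Lambda=\Lambda^{-1/2}$. So, for fixed $u$, the cap at $3$ is active with probability at most $\exp(-\Lambda/2)$.

Without the two truncations and the search error, $\mathsf H$ is unbiased by~\eqref{eq:stein}.
Likewise, $\exp(\langle b,\zeta\rangle-\|b\|^2/2)$ is the likelihood ratio for moving the whole tuple from $y'$ to $u$, and differentiating it shows that $\E\,\mathsf g(u)=\nabla_xF_P(u,\bar\sigma)$.
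The primed tuple contributes nothing to either mean, because it is multiplied by an independent centered factor.
All summands have moderate second moments. By Cauchy--Schwarz, the actual estimators have negligible bias.

\emph{Deviation.} Fix $b$ and a unit vector $e$. Since $|\Delta|\le G$, the $e$-component of a summand of $A\mathsf g$ has sub-Gaussian norm at most $C\sqrt JG$.
The quadratic form at $e$ of a summand of $\mathsf H$ has sub-exponential norm at most $CJG$.

Take a $1/4$-net of the unit sphere and an $\exp(-\Lambda)$-net of the possible $b$. Together they give at most $\exp(Cd\Lambda)$ pairs.
A summand of $A\mathsf g$ is $C\sqrt JG(1+\|\zeta\|^2)$-Lipschitz in $b$, so passing to the second net causes negligible error, except with negligible probability.
Since $S\ge d\Lambda$, Bernstein's inequality and a union bound show that, except with negligible probability, the errors of $\mathsf H$ and of $A\mathsf g(u)$, uniformly over the ball, are at most
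\[
 CJG\sqrt{d\Lambda/S}+\negl .
\]
By Cauchy--Schwarz and $Q\Gamma\ge1/32$, we have $G\le CQ\Gamma\min\{1,\sqrt\kappa/R\}$. With~\eqref{eq:parameters}, the bound is at most $CQ\nu/\sqrt\Lambda+\negl\le Q\nu$.
Uniformity covers the choice of $\bar y$ from the first batch, and the other batches are drawn after $\bar y$ is fixed. This proves (b).
For (c), combine the bias bound with one more application of Cauchy--Schwarz on the exceptional event.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
An epoch has at most $\Lambda T$ steps, so the first assertions follow from Lemma~\ref{lem:estimators} and a union bound.
For (a) and (b), set all errors to zero from the first invalid input, irregular phase, or bad probe onward. Also set an error of a third batch to zero when its norm exceeds $Q\nu$.
This changes the part of the run under consideration with negligible probability.
The weight $a_t$ is fixed before the third batch, and $a_tQ_t\le\theta$. So the weighted errors are bounded and have negligible conditional means.

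\emph{(a)} Let $\xi_t=a_t(g_t-\hat g_t)$, so that $\|A_t\xi_t\|\le\theta\nu$, and put $\varsigma=\theta\nu\sqrt{T\Lambda}$.
Let $N_t$ be the sum of the $\xi_{t'}$ over the current phase through step $t$. As $P_t$ is nondecreasing,
\[
 \|A_tN_t\|^2\le\|A_{t-1}N_{t-1}\|^2+2\langle A_tN_{t-1},A_t\xi_t\rangle+(\theta\nu)^2 .
\]
Up to the first time that $\|A_tN_t\|>3\varsigma$, the middle terms are bounded by $6\varsigma\theta\nu$.
By Azuma's inequality, their partial sums stay below $6\varsigma^2+\negl$, except with negligible probability.
The last terms sum to at most $\varsigma^2$, so the threshold $3\varsigma$ is never crossed.
Azuma's inequality also gives $\sum\langle\xi_{t'},v_{t'}-c\rangle\le2R\varsigma$ at all times, except with negligible probability.
The sum in (a) is therefore at most $5R\varsigma=5\Gamma/\sqrt{\theta T\Lambda}\le\Gamma/\Lambda$.

\emph{(b)} Let $E_t=\eta_ta_t(\hat H_t-H_t)$, so that $\|E_t\|\le\epsilon_H=d\theta/T$. For a fixed sign, consider a recursion
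\begin{equation}\label{eq:reflected}
 U_0=0,\qquad A_tU_{t+1}A_t=(A_tU_tA_t\pm E_t-B_t)_+,\qquad B_t\succeq0,
\end{equation}
and let $V_t=\tr\exp(\Lambda A_tU_tA_t)$. Since $U_{t+1}\succeq0$ and $P_{t+1}\succeq P_t$, the ordered eigenvalues of $A_{t+1}U_{t+1}A_{t+1}$ are at most those of $A_tU_{t+1}A_t$. Hence
\[
 V_{t+1}\le d+\tr\exp(\Lambda A_tU_tA_t\pm\Lambda E_t).
\]
Apply the Golden--Thompson inequality, and use $\exp(\pm\Lambda E_t)\preceq I\pm\Lambda E_t+\Lambda^2E_t^2$. This gives
\[
 \E V_{t+1}\le d+(1+2\Lambda^2\epsilon_H^2)\,\E V_t .
\]
Since $\Lambda^2\epsilon_H^2\cdot\Lambda T\le d^2\theta^3\le1$, all the $\E V_t$ are moderate.
By Markov's inequality and a union bound, $U_t\preceq P_t/4$ for all $t$, except with negligible probability.

The sequence $P_t-\widehat P_t$ satisfies~\eqref{eq:reflected} with the minus sign and $B_t=\eta_ta_tH_t$. This gives the second claim of (b).
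With $B_t=0$, induction shows that $U_t\succeq\pm(\widehat P_t-P_t^\circ)$, so $\pm(\widehat P_t-P_t^\circ)\preceq P_t/4$.
Together these bounds give $P_t^\circ-P_t/4\preceq P_t\preceq P_t^\circ+P_t/2$, which is the first claim.
\end{proof}

\subsection{The Oracle Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $\psi=0$. For $k=(i,j)$, let $f_{i,j}(x)=\frac\mu2\|x\|^2-\mu nm_i\langle b_k,x\rangle$, where the $b_k$ are independent $\mathcal N(0,\tau^2I)$ vectors for $k\in\mathcal I$ and zero otherwise. Then $x^*=\sum_{k\in\mathcal I}b_k$.

A query to component $k$ reveals one linear functional of $b_k$. Given the algorithm's random seed and transcript, the $b_k$ remain independent and Gaussian.
Each has covariance $\tau^2$ times the projection onto the orthogonal complement of its query points. If $N$ is the number of queries to $\mathcal I$, then
\[
 \tau^2\big(d|\mathcal I|-\E N\big)\le\E\|\hat x-x^*\|^2\le\tfrac12\tau^2d|\mathcal I|+\epsilon .
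\]
Divide by $\tau^2$ and let $\tau\to\infty$.
\end{proof}

\end{document}
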